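# Adaptive Methods Erase the Initial Imbalance and Attain the Optimistic Sample Size for Single-Neuron Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient flow, a two-layer network with vanishing initialization remembers its random seed through the "initial imbalance ratio" of Zhao, Bai and Zhang (2024). In their experiments, only exceptional ratios recover a single-neuron target from the optimistic number $d+1$ of samples. We ask whether this obstruction belongs to the network or to the optimizer. For the small-step limits of AdaGrad, RMSProp and Adam, we prove that the ratio disappears: as the initialization scale $\alpha$ tends to zero, all neurons of a tanh network coincide up to sign, at every width. Their spread is of exact order $\alpha^{3-\sqrt5}$ for AdaGrad and RMSProp, and $\alpha^{(5-\sqrt{13})/2}$ for Adam. These exponents do not depend on the data, the dimension or the width. We deduce a separation at the optimistic sample size. In every dimension, on $d+1$ generic inputs of sufficiently small norm, the adaptive methods recover the target with probability one as $\alpha\to0$, while gradient flow recovers it with probability zero.

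## 1 Introduction

A single neuron $f^*(x)=a_0\sigma(w_0^\top x)$ on $\mathbb R^d$ has $d+1$ parameters. Fewer than $d+1$ generic samples are fitted by a continuum of such neurons, so they cannot identify the target. Zhang et al. (2023a) call $d+1$ the *optimistic sample size*, and observe that it does not grow with the width of the network used to fit the target. Whether training from a random initialization attains this number is a question about dynamics.

Zhao, Bai and Zhang (2024) studied this question for gradient flow. They proved that the trajectory has a limit as the initialization scale vanishes, and that this limit is still random. All neurons leave the origin in one direction, but their relative magnitudes, the initial imbalance ratio, survive. In their experiments with two neurons at the optimistic sample size, recovery occurred only when the magnitudes were equal or one of them was zero. Both events have probability zero.

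We ask what becomes of the imbalance ratio under adaptive optimizers, and whether these can make the exceptional event typical. Our results are as follows.

**Effect of Randomness:** Under AdaGrad, RMSProp and Adam, the small-initialization limit of the network function is deterministic. For arbitrary labels, a network of any width moves as one neuron (Theorem 1).

**Effect of Initialization Scale:** The neurons differ by order $\alpha^\nu$, where $\nu$ is an explicit irrational exponent determined by the optimizer. If the one limiting neuron finds the target from $d+1$ nondegenerate samples, the fully trained wide network has error $O(\alpha^{2\nu})$ (Theorem 2). This exponent is sharp (Proposition 1).

**Effect of Sample Size:** For every dimension, tanh target and width $m\ge2$, on $d+1$ generic inputs of small norm (Theorem 3):

(i) the adaptive methods recover the target from almost every initialization;

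(ii) gradient flow recovers it from a nonempty set of initializations of measure zero.

For $d=1$, statement (i) needs no smallness of the inputs (Proposition 2).

## 2 Related works

The closest work is Zhao, Bai and Zhang (2024), whose limit theorem builds on Li, Luo and Lyu (2021). Their zero-measure law at the optimistic sample size is empirical, and Theorem 3(ii) proves it for small inputs. Zhang et al. (2023b) prove local recovery at larger "separation" sample sizes. Convergence for a single-neuron target is studied by Yehudai and Shamir (2020) with one student neuron, and by Xu and Du (2023) and Chistikov et al. (2023) with overparameterized ReLU networks. We know of no earlier theorem in which a randomly initialized overparameterized tanh network recovers its target from exactly the optimistic number of samples.

Small initialization is known to align the *directions* of neurons (Maennel et al., 2018; Zhou et al., 2022). For a non-homogeneous activation this does not reduce the network to one neuron, because parallel weights of different lengths give different features. Theorem 1 aligns the lengths as well.

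The optimizers are due to Duchi et al. (2011), Tieleman and Hinton (2012) and Kingma and Ba (2015). Their continuous-time models were developed by Belotto da Silva and Gazeau (2020), Barakat and Bianchi (2021) and Ma et al. (2022). The idea that normalized updates grow different components at a common rate is familiar. Singh (2026) and Sabanayagam and Lucey (2026) analyze it in decoupled or memoryless models of matrix factorization. We keep the optimizer's memory of past gradients, which is what produces the irrational exponents. Vasudeva et al. (2025) show that Adam can learn richer features than gradient descent, whereas in our regime it learns fewer.

Our tools are classical: similarity variables (Barenblatt, 1996), asymptotic integration and invariant manifolds (Coddington and Levinson, 1955), conservation laws of linear networks (Du et al., 2018), and path-length bounds from gradient inequalities (Oymak and Soltanolkotabi, 2019).

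## 3 Preliminaries

### 3.1 Notations

The network is $f_\theta(x)=\sum_{i=1}^m a_i\sigma(w_i^\top x)$, with $x\in\mathbb R^d$, $m\ge2$ and $\theta=(a_i,w_i)_{i=1}^m$. Throughout, $\sigma$ is odd and real analytic with $\sigma'(0)=1$. For data $(x_j,y_j)_{j=1}^n$, put
$$r=(f_\theta(x_j)-y_j)_j,\qquad \ell=\tfrac12|r|^2,\qquad g=\nabla\ell,\qquad \gamma=\sum_j y_jx_j .$$
Targets satisfy $a_0\neq0$ and $w_0\ne0$. *Recovery* means that the limiting network equals $f^*$ on all of $\mathbb R^d$. The letters $c,C$ denote positive constants that may change from line to line, and $\mathbf 1$ is a vector of ones.

### 3.2 Initial imbalance ratio

Let $\phi^{\rm GF}$ be the gradient flow of $\ell$, and suppose $\gamma\ne0$. Put $C_i(\theta)=a_i\|\gamma\|_2+w_i^\top\gamma$ and $\mathbf C=(C_1,\dots,C_m)$. Theorem 1 of Zhao, Bai and Zhang (2024) states that
$$h^{\rm GF}(\theta,t)=\lim_{\alpha\to0}\phi^{\rm GF}\big(\alpha\theta,\ t+\|\gamma\|_2^{-1}\log\tfrac1\alpha\big)$$
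exists and depends on $\theta$ only through $\mathbf C(\theta)$. The initial imbalance ratio is $\mathbf C/|\mathbf C|$.

### 3.3 Training setup

We also work in continuous time. Let $\eta$ be the step size and $l$ the iteration number. We set the additive constant in the denominator to zero. For RMSProp and Adam we take $\beta_2=1-\lambda\eta$ with $\lambda>0$ fixed. Adam has its usual bias corrections and any fixed momentum $\beta_1\in[0,1)$. Its default hyperparameters correspond to $\lambda=1$.

As $\eta\to0$, all three methods become the *adaptive flow*
$$\dot\theta_k=-\rho(t)\,\frac{g_k}{\sqrt{V_k}},\qquad V_k(t)=\int_0^t g_k(\theta(s))^2\,ds, \tag{1}$$
where $k$ ranges over all scalar parameters. The clock $t$ and the schedule $\rho$ are given in Table 1.

| Method | clock $t$ | $\rho(t)$ | $\kappa$ | $\omega$ | $\nu$ |
|---|---|---|---|---|---|
| AdaGrad | $l\eta^2$ | $1$ | $1/2$ | $4$ | $3-\sqrt5\approx0.764$ |
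| RMSProp | $e^{\lambda l\eta}-1$ | $\lambda^{-1}(1+t)^{-1/2}$ | $1/2$ | $4$ | $3-\sqrt5$ |
| Adam | $e^{\lambda l\eta}-1$ | $\lambda^{-1}t^{1/2}(1+t)^{-1}$ | $1$ | $3$ | $(5-\sqrt{13})/2\approx0.697$ |

*Table 1. Here $\rho(t)\sim\rho_0t^{\kappa-1/2}$ as $t\to0$, $\omega=2+1/\kappa$, and $\nu$ is the smaller root of $\nu^2-(\omega+2)\nu+\omega=0$.*

**Lemma 1.** *If no coordinate of $g(\theta_0)$ vanishes, then (1) has a unique solution $\phi(\theta_0,t)$ starting at $\theta_0$, defined for all $t\ge0$. As $\eta\to0$, the iterates of the corresponding algorithm converge to it uniformly on bounded time intervals.*

The proof is in Appendix A.1. We write $\phi_i\in\mathbb R^{d+1}$ for the $i$-th neuron of the solution.

## 4 Effect of randomness of initialization

For an initial direction $\theta$, define
$$p_i=\frac{w_i^\top\gamma}{\|\gamma\|_1},\qquad s_i=\operatorname{sign}(a_i+p_i).$$
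Thus $s_i$ is the sign of the $\ell^1$ analogue of $C_i$. Call $\theta$ *admissible* if $a_i$, $p_i$ and $a_i\pm p_i$ are nonzero for all $i$. A standard Gaussian $\theta$ is admissible almost surely.

**Theorem 1.** *Let the data be arbitrary, except that no coordinate of $\gamma$ vanishes. There are analytic curves $h,\xi,\zeta:(0,\infty)\to\mathbb R^{d+1}$, independent of the initialization, and a function $K(a,p)$ depending only on $\omega$, with the following properties.*

*(i) For admissible $\theta$, let $K_i=K(a_i,p_i)$ and $\bar K=\frac1m\sum_iK_i$. As $\alpha\to0$, uniformly on compact subsets of $(0,\infty)$,*
$$s_i\,\phi_i(\alpha\theta,t)=h(t)+\alpha^\nu\big[(K_i-\bar K)\,\xi(t)+\bar K\,\zeta(t)\big]+o(\alpha^\nu).$$

*(ii) The curve $h$ solves (1) for the one-neuron model $m\,a\,\sigma(w^\top x)$, and $h(0+)=0$.*

*(iii) $K(a,p)$ has the sign of $|a|-|p|$, and $K(ca,cp)=c^\nu K(a,p)$ for $c>0$. The zeros of $\xi$ are isolated.*

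The proof is in Appendix A.2. Since $\sigma$ is odd, the signs $s_i$ do not affect the network function, so its limit is deterministic. By (iii), for Gaussian $\theta$ the $K_i$ are independent and have no atoms. Hence
$$\operatorname{Var}K:=\frac1m\sum_i(K_i-\bar K)^2>0\quad\text{almost surely},$$
and the spread of the neurons is of exact order $\alpha^\nu$ at all but isolated times.

To see the mechanism, linearize the gradient at the origin. The neurons decouple, and each pair $(a,p)$ obeys
$$\dot a=\rho_0t^{\kappa-1/2}\frac{p}{\|p\|_t},\qquad \dot p=\rho_0t^{\kappa-1/2}\frac{a}{\|a\|_t},\qquad \|a\|_t^2=\int_0^ta^2. \tag{2}$$
The data have dropped out. Under gradient flow the corresponding system is linear, so doubling a neuron doubles its whole trajectory. In (2), doubling a trajectory leaves its prescribed velocity unchanged. All admissible solutions approach, up to sign, one solution $a=p\propto t^\kappa$.

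The slowest relative perturbation of this solution is the difference between the two layers, which decays like $(\alpha/a)^\nu$. The number $K$ is its amplitude. What the network retains at leading order is therefore an imbalance between the layers of each neuron, and this vanishes with $\alpha$.

## 5 Effect of initialization scale

Now let $n=d+1$ and $y_j=f^*(x_j)$. Let $\mathcal T$ be the span of the $d+1$ functions $\sigma(w_0^\top x)$ and $\sigma'(w_0^\top x)x^{(k)}$, where $x^{(k)}$ are the coordinates of $x$. Call the sample *nondegenerate* if the matrix of values of these functions at $x_1,\dots,x_n$ is invertible. Every function $\varphi$ then has a unique interpolant $\mathcal I\varphi\in\mathcal T$ on the sample.

**Theorem 2.** *In the setting of Theorem 1, suppose that the sample is nondegenerate and that $h(t)\to\pm(a_0/m,w_0)$ as $t\to\infty$. Then $\xi(\infty)=(\xi_a,\xi_w)$ exists. For admissible $\theta$ and small $\alpha$, the flow $\phi(\alpha\theta,t)$ converges to a zero $\theta_\alpha$ of the loss. Locally uniformly in $x$,*
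$$f_{\theta_\alpha}-f^*=\frac{a_0}{2}\,\operatorname{Var}K\;\alpha^{2\nu}\,(\varphi-\mathcal I\varphi)+o(\alpha^{2\nu}),\qquad \varphi(x)=\sigma''(w_0^\top x)(\xi_w^\top x)^2 .$$

The proof is in Appendix A.3. The wide network therefore succeeds whenever its one-neuron reduction does. Its error is $O(\alpha^{6-2\sqrt5})$ for AdaGrad and RMSProp, and $O(\alpha^{5-\sqrt{13}})$ for Adam. At this order the seed affects only the size of the error, not its shape. The next section verifies the hypothesis on $h$.

## 6 Effect of sample size

Let $\sigma=\tanh$, and let $X\in\mathbb R^{(d+1)\times d}$ have rows $x_j^\top$. Call $X$ *generic* if:

- $X$ has rank $d$;
- the entrywise cube of $Xw_0$ is not in the column space of $X$;
- no coordinate of $X^\top Xw_0$ vanishes.

These conditions fail only on the zero set of a nonzero polynomial in $X$.

**Theorem 3.** *Fix $d\ge1$, $m\geq2$, a target, a generic $X$, and a method from Table 1. For all sufficiently small $\varepsilon>0$, the following hold for the $d+1$ samples $(\varepsilon x_j,f^*(\varepsilon x_j))$.*

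*(i) The hypotheses of Theorem 2 are satisfied. Hence, for almost every $\theta$,*
$$\lim_{\alpha\to0}\lim_{t\to\infty}f_{\phi(\alpha\theta,t)}=f^* .$$

*(ii) The limit $\lim_{\alpha\to0}\lim_{t\to\infty}f_{\phi^{\rm GF}(\alpha\theta,t)}$ exists and interpolates the data whenever $\mathbf C(\theta)\ne0$. It equals $f^*$ if all nonzero $|C_i(\theta)|$ are equal. It differs from $f^*$ for almost every $\theta$.*

The proof is in Appendix A.4. Its estimates are locally uniform in $X$. So for $d+1$ independent inputs drawn from $N(0,\varepsilon^2I)$, both conclusions hold with probability tending to one as $\varepsilon\to0$. The target is fixed, and it is recovered on all of $\mathbb R^d$, including where it saturates.

Two complements are proved in Appendix A.5. The first shows that the rate in Theorem 2 cannot be improved.

**Proposition 1.** *For every $d\ge1$, $m\ge2$ and each method, there are a target and a sample as in Theorem 3 for which $\varphi-\mathcal I\varphi\not\equiv0$. For Gaussian $\theta$, the $L^2$ error on any ball is then almost surely of exact order $\alpha^{2\nu}$.*

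The second removes the smallness assumption for scalar inputs.

**Proposition 2.** *If $d=1$, the hypotheses of Theorem 2 hold for every tanh target and every sample with $0<|x_1|<|x_2|$. On every such sample, gradient flow fails to recover with positive probability.*

## 7 Conclusion

The initial imbalance ratio, and the zero-measure recovery that comes with it, depend on the optimizer. AdaGrad, RMSProp and Adam drive almost every small initialization to the balanced trajectory, at a universal rate. In the settings of Section 6 they thereby attain the optimistic sample size with probability one.

The results have limits. The step size tends to zero before the initialization scale does, and we do not treat momentum whose averaging time stays positive in that limit. For $d\geq2$ and inputs of arbitrary size, Theorem 2 reduces recovery to a one-neuron problem that we have not solved. Finally, Theorem 1 holds for all labels. For a target with several neurons, the collapsed network must therefore split again, and how it does so remains open.

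## A Proof of Theorems

### A.1 Proof of Lemma 1

Put $\mathcal N=\sum_k\sqrt{V_k}$. Differentiation and the Cauchy–Schwarz inequality give
$$\dot\ell=-2\rho\,\dot{\mathcal N}\le-\frac{\rho|g|^2}{\mathcal N},\qquad |\theta_k(t)-\theta_k(t_0)|^2\le\Big(\int_{t_0}^t\rho^2\Big)\log\frac{V_k(t)}{V_k(t_0)}. \tag{3}$$
Since $ct^{-1/2}\le\rho\le C$ for $t\ge1$, we also have
$$\mathcal N(t)\le\mathcal N(T)+C\sqrt t\,\ell(T)\qquad(1\le T\le t). \tag{4}$$

On a small ball about $\theta_0$, every $g_k$ is bounded away from zero. For continuous curves in this ball, the right side of (1) is bounded by $Ct^{-1/2}$, and is $Ct^{-1/2}$-Lipschitz in the supremum norm. The integral form of (1) is thus a contraction on a short interval. This also gives continuous dependence on $\theta_0$, on $\rho$ and on the field $g$, which need not be a gradient here. For $t>0$ the system is a regular ODE in $(\theta,V)$, and (3) excludes blow-up.

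While the iterates stay in the ball, the $l$-th increment is $O(\eta/\sqrt l)$ for AdaGrad, $O(\sqrt{\eta/l}+\eta)$ for RMSProp, and $O(\eta)$ for Adam. The interpolated iterates are therefore equicontinuous on a fixed initial interval. Afterwards the rescaled denominators are bounded below on bounded time intervals, so equicontinuity persists while the iterates remain bounded.

Along a convergent subsequence, the momentum average tends to the current gradient and sums tend to integrals. The second-moment estimate tends to $V/(1+t)$ for RMSProp and to $V/t$ for Adam, while $d(l\eta)=dt/(\lambda(1+t))$. For AdaGrad, $\eta^2$ times the accumulated squares tends to $V$. Every limit thus solves (1), and uniqueness completes the proof. ∎

### A.2 Proof of Theorem 1

**Sketch of the proof.** In similarity variables, the solution $a=p\propto t^\kappa$ of (2) becomes a saddle with one unstable direction. We show that all admissible solutions of (2) converge to it, up to sign. The true flow passes near this saddle and leaves along its unstable manifold, which is $h$.

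**Step 1: similarity variables.** The flow is equivariant under reflections of input coordinates and sign changes of neurons. We may therefore assume that all $\gamma_k>0$ and all $s_i=1$.

Multiplying $g_k$ by a positive constant does not change (1). Divide $-g_{a_i}$ by $\|\gamma\|_1$ and $-g_{w_{ik}}$ by $\gamma_k$, and call the resulting field $G$. In this subsection $V_k=\int G_k^2$. We have
$$G(\theta)=B\theta+O(|\theta|^3),\qquad B(a,w)=(p,\ a\mathbf 1)\ \text{ on each neuron}.$$
On a neuron, $B$ is diagonalizable. It has eigenvalue $1$ on $(1,\mathbf 1)$, eigenvalue $-1$ on $(1,-\mathbf 1)$, and a kernel of dimension $d-1$. Define
$$\chi=\frac{\rho_0\sqrt{2\kappa+1}}{\kappa}\,t^\kappa,\qquad \tau=\log\chi,\qquad u=\frac\theta\chi,\qquad z_k=\frac{(2\kappa+1)V_k}{t\chi^2}.$$
With primes denoting $d/d\tau$, equation (1) becomes
$$u_k'=\hat\rho\,\frac{\hat G_k}{\sqrt{z_k}}-u_k,\qquad z_k'=\omega(\hat G_k^2-z_k),\qquad\chi'=\chi. \tag{5}$$
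Here $\hat G=G(\chi u)/\chi=Bu+O(\chi^2)$ and $\hat\rho=\rho/(\rho_0t^{\kappa-1/2})=1+O(\chi)$. Both are analytic, since $1/\kappa$ is an integer.

System (5) has the equilibrium $u=z=\mathbf 1$, $\chi=0$. Put $Y=(u-\mathbf 1,z-\mathbf 1)$, and let $A$ be the linearization in $Y$. On an eigenvector of $B$ with eigenvalue $b$, it acts as
$$\begin{pmatrix}b-1&-1/2\\2\omega b&-\omega\end{pmatrix},\qquad\text{with characteristic polynomial }\ x^2+(\omega+1-b)x+\omega .$$
For $b=-1$ the roots are $-\nu$ and $-\omega/\nu$. For $b=0$ they are $-1$ and $-\omega$. For $b=1$ they have real part $-\omega/2$.

Since $\nu<1$, the leading eigenvalue of $A$ is $-\nu$, and it is semisimple. It has one eigenvector $\mathbf e_i$ per neuron, whose $u$-part is $(1,-\mathbf 1)$. Thus $e^{(A+\nu)\tau}$ converges, as $\tau\to\infty$, to the spectral projection $\Pi$ onto the span of the $\mathbf e_i$.

We use the following consequence of variation of constants and Gronwall's inequality. If $q'=(A+\nu+E(\tau))q$ and $\int_{\tau_0}^\tau\|E\|\le1$, then
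$$\big|q(\tau)-e^{(A+\nu)(\tau-\tau_0)}q(\tau_0)\big|\le C|q(\tau_0)|\int_{\tau_0}^\tau\|E\|. \tag{6}$$

**Step 2: the model system.** The *model system* is (1) with $G=B\theta$ and $\rho=\rho_0t^{\kappa-1/2}$. Its neurons decouple, $w_k-p$ is constant, and $(a,p)$ solves (2). Solutions are global, because the denominators increase and the numerators are linear.

**Lemma 2.** *For admissible initial data with all $s_i=1$, the model system satisfies $\chi^\nu Y\to\sum_iK(a_i,p_i)\,\mathbf e_i$ as $t\to\infty$. The number $K(a_i,p_i)$ is nonzero and has the sign of $a_i-p_i$.*

*Proof.* Consider one neuron. Since (2) is symmetric in $a$ and $p$, assume $a(0)>|p(0)|>0$.

*Both variables become positive.* Suppose $p(0)<0$. Put $\tilde p=-p$, $Q_a=a/\|a\|_t$ and $Q_p=\tilde p/\|p\|_t$. While $\tilde p>0$,
$$\frac d{dt}\log\frac a{\tilde p}=\rho\Big(\frac{Q_a}{\tilde p}-\frac{Q_p}{a}\Big).$$
This is positive for small $t$, as $Q_a\sim Q_p\sim t^{-1/2}$. If $a/\tilde p$ increases on $[0,t]$, then $a(s)/a(t)\le\tilde p(s)/\tilde p(t)$ for $s\le t$, and so $Q_a\ge Q_p$. Since $a>\tilde p$, the derivative cannot have a first zero.

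It follows that $(a-\tilde p)^{\displaystyle\cdot}=\rho(Q_a-Q_p)\ge0$. Thus $a$ stays between $a(0)-\tilde p(0)$ and $a(0)$. Hence $Q_a\ge ct^{-1/2}$, and $\tilde p$ reaches zero in finite time.

For either sign of $p(0)$, there is therefore a time at which $a>p>0$ and $\|a\|_t>\|p\|_t$. From then on $a$ and $p$ increase.

*The rescaled trajectory is precompact.* Put
$$u_a=\frac a\chi,\qquad v_a=\frac{\sqrt{2\kappa+1}\,\|a\|_t}{\sqrt t\,\chi},\qquad \psi_a=\frac{u_a}{v_a},$$
and likewise for $p$. Then
$$u_a'=\psi_p-u_a,\qquad v_a'=\tfrac\omega2(\psi_a^2-1)v_a,$$
and the same holds with $a$ and $p$ exchanged. Eventual monotonicity gives $\|a\|_t^2\le Cta^2$, and similarly for $p$. So $\psi_a,\psi_p\ge c$ for large times. The equations then bound $u_a,u_p,v_a,v_p$ from below.

Let $\mu_1=\log(u_a/u_p)$ and $\mu_2=\log(v_a/v_p)$. They satisfy
$$\mu_1'=c_1(\mu_2-2\mu_1),\qquad\mu_2'=\omega c_2(\mu_1-\mu_2), \tag{7}$$
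where $c_1$ is the logarithmic mean of $\psi_p/u_a$ and $\psi_a/u_p$, and $c_2$ is that of $\psi_a^2$ and $\psi_p^2$. By (7), $\mu_1$ and $\mu_2$ stay positive and $\max(\mu_1,\frac23\mu_2)$ decreases. In particular $u_a$ and $u_p$ are comparable.

Next, $H=u_au_p-\frac2\omega(v_a+v_p)$ satisfies
$$H'=-2H-\big(\tfrac4\omega-1\big)(v_a+v_p)\le-2H .$$
As $v_a\le Cu_a$ and $v_p\le Cu_p$, we get $u_au_p\le C(1+u_a+u_p)$. Hence all four variables are also bounded above.

*The trajectory converges.* The coefficients $c_1,c_2$ are now bounded below, so (7) forces $\mu_1,\mu_2\to0$. The limit set is thus a compact invariant set of the planar system
$$u'=u(1/v-1),\qquad (v^2)'=\omega(u^2-v^2),\qquad u,v>0.$$
In this system,
$$\big[\omega(\tfrac12u^2-\log u)+v^2-2v\big]'=-\omega(1-1/v)(v^2-1)\le0 .$$
By LaSalle's principle, every complete orbit in the limit set tends to $(1,1)$ in both time directions. The displayed function is then constant on that orbit, so the orbit is $(1,1)$. Since $w_k-p$ is constant, $Y\to0$. The convergence is exponential because $A$ is stable.

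*The leading coefficient is nonzero.* Apply (6) to $q=\chi^\nu Y$, for which $\|E\|=O(|Y|)$ is integrable. It shows that $q$ is bounded, and that $\limsup_{\tau\to\infty}|q(\tau)-\Pi q(\tau_0)|\to0$ as $\tau_0\to\infty$. So $q$ converges to a multiple $K\mathbf e$ of the leading eigenvector, and $\chi^\nu\mu_1\to2K$.

The matrix of (7) converges exponentially to $\begin{pmatrix}-2&1\\\omega&-\omega\end{pmatrix}$. This limit has a positive left eigenvector $L$ with eigenvalue $-\nu$. Because $\mu=(\mu_1,\mu_2)$ is positive, $(L\mu)'=(-\nu+O(e^{-c\tau}))L\mu$. Hence $\chi^\nu L\mu$ has a positive limit, and $K>0$. ∎

The proof shows that $K=\lim_{t\to\infty}\frac12a^{\nu-1}(a-p)$. Changing $\rho_0$ only rescales time in (2). Multiplying the initial data by $c$ multiplies the solution by $c$ and rescales time. So $K$ depends only on $\omega$ and is homogeneous of degree $\nu$. We extend it by $K(-a,-p)=K(a,p)$.

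**Step 3: passage near the saddle.** The unstable manifold of the equilibrium of (5) is a curve $Y=Y^u(\chi)=O(\chi)$. It is unique, hence invariant under permutations of the neurons. For $\chi>0$ it defines a solution of (1) whose neurons all equal one curve $h$. This proves (ii).

The function $\alpha^{-1}\phi(\alpha\theta,\alpha^{1/\kappa}t)$ solves an equation of the form (1), whose field and schedule tend to those of the model system. The variable $Y$ is unchanged by this rescaling. Fix a large $\chi_0$ and put $\tau_0=\log(\alpha\chi_0)$. By continuous dependence, as $\alpha\to0$ the value $Y(\tau_0)$ tends to the model value at $\chi_0$, which is small.

The difference $\Delta=Y-Y^u(\chi)$ obeys $\Delta'=(A+E)\Delta$, with $\|E\|\le C(\chi+|\Delta|)$. Therefore
$$|\Delta(\tau)|\le C|\Delta(\tau_0)|e^{-\nu(\tau-\tau_0)/2}$$
as long as $\chi$ is below a fixed small constant. We may then apply (6) to $q=(\chi/\alpha)^\nu\Delta$, with $\int\|E\|\le C(\chi+|\Delta(\tau_0)|)$.

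This shows that $\alpha^{-\nu}\Delta$ is bounded at each fixed such $\tau$. Every subsequential limit $\Delta^*$ solves the variational equation along $Y^u$. Let $\alpha\to0$ and then $\chi_0\to\infty$ in (6). Lemma 2 gives
$$|\chi^\nu\Delta^*-q_\infty|\le C\chi|q_\infty|,\qquad q_\infty=\sum_iK_i\mathbf e_i. \tag{8}$$

For every $q_\infty$ in the range of $\Pi$, the variational equation has exactly one solution satisfying (8). For existence, prescribe $\chi^\nu\Delta^*=q_\infty$ at $\tau_0$, use (6), and let $\tau_0\to-\infty$ along a subsequence. For uniqueness, (6) bounds the rescaled difference of two solutions by a constant times its value at $\tau_0$, which tends to zero.

Hence $\alpha^{-\nu}\Delta$ converges. Its limit is linear in $(K_i)$ and commutes with permutations of the neurons, so it has the form in (i). Smooth dependence on initial conditions extends the expansion, for both $\theta$ and $V$, to all compact subsets of $(0,\infty)$.

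Finally, (8) gives $\xi(t)\sim\chi^{1-\nu}(1,-\mathbf 1)$ as $t\to0$. The analytic curve $\xi$ therefore has isolated zeros. ∎

### A.3 Proof of Theorem 2

We first show that the convergence point is stable.

**Lemma 3.** *Suppose a solution of (1) converges to $\theta_*$, where $\ell(\theta_*)=0$ and $J=Dr$ has rank $n$. Then $V$ converges. For large $T$, solutions whose state $(\theta,V)$ at time $T$ lies in a complex neighborhood of the given state converge uniformly to zeros of $r$. In particular the limit is analytic in that state, and derivatives with respect to the state converge. The same holds for gradient flow.*

*Proof.* By (4), $\mathcal N=o(\sqrt t)$. Near $\theta_*$ we have $|g|^2\ge c\ell$, so (3) gives $t\dot\ell/\ell\to-\infty$. Thus $\ell$ decays faster than every power of $t$, and $V$ has a limit $V_*$ with positive entries.

On a small complex ball about $(\theta_*,V_*)$, the Hermitian part of $J\operatorname{diag}(V)^{-1/2}J^\top$ is at least $cI$. While a solution stays in this ball, $|r(t)|\le|r(T)|\exp(-c\int_T^t\rho)$. Consequently
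$$\int_T|\dot\theta|\le C|r(T)|,\qquad\int_T|\dot V|\le C\sqrt T\,|r(T)|^2 .$$
For large $T$, both bounds are small for the given solution, and hence for nearby states. These solutions never leave the ball, and they converge uniformly. For gradient flow, omit $V$ and set $\rho=1$. ∎

*Proof of Theorem 2.* By nondegeneracy, Lemma 3 applies to the solution $(h,\dots,h)$. The expansion of Theorem 1 therefore holds at $t=\infty$.

Change the signs of the neurons $(a_i,w_i)$ of $\theta_\alpha$ so that all are near $(a_0/m,w_0)$. Put $\bar a=\sum a_i$ and $\bar w=\sum a_iw_i/\bar a$. Then, with one common sign,
$$w_i-\bar w=\pm\alpha^\nu(K_i-\bar K)\xi_w+o(\alpha^\nu).$$
In the Taylor expansion about $\bar w$ the linear term cancels, leaving
$$f_{\theta_\alpha}(x)=\bar a\,\sigma(\bar w^\top x)+\tfrac{a_0}2\operatorname{Var}K\,\alpha^{2\nu}\varphi(x)+o(\alpha^{2\nu}).$$
Since $f_{\theta_\alpha}=f^*$ on the sample, nondegeneracy gives $(\bar a,\bar w)=(a_0,w_0)+O(\alpha^{2\nu})$. So $\bar a\sigma(\bar w^\top x)-f^*$ lies in $\mathcal T$ up to $O(\alpha^{4\nu})$. Its values on the sample identify it as $-\frac{a_0}2\operatorname{Var}K\,\alpha^{2\nu}\mathcal I\varphi+o(\alpha^{2\nu})$. ∎

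### A.4 Proof of Theorem 3

**Sketch of the proof.** For small inputs, the network first fits the linear part of the target, which accounts for $d$ equations. The last equation involves the cubic part and is fitted slowly. For one neuron it determines the one remaining parameter. For several unequal neurons it does not suffice.

**Step 1: splitting the loss.** Dividing $\ell$ by $\varepsilon^2$ leaves (1) unchanged and only rescales time in gradient flow. So we may use the inputs $x_j$ and the activation
$$\sigma_\varepsilon(z)=\tanh(\varepsilon z)/\varepsilon=z-\varepsilon^2z^3/3+\cdots,$$
which is also defined at $\varepsilon=0$. Since $\gamma\to a_0X^\top Xw_0$, Theorem 1 applies for all small $\varepsilon\geq0$.

Let $e_\perp$ be a unit vector with $X^\top e_\perp=0$, and put $\Psi(w)=\sum_j(e_\perp)_j(w^\top x_j)^3$. By genericity, $\Psi(w_0)\ne0$. Let $R$ be the projection of $r$ onto the column space of $X$, and define $F$ by
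$$e_\perp^\top r=-\tfrac13\varepsilon^2a_0\Psi(w_0)(F-1).$$
Then
$$\ell=\tfrac12|R|^2+\tfrac\delta2(F-1)^2,\qquad\delta=\tfrac19\varepsilon^4a_0^2\Psi(w_0)^2 .$$
As $\varepsilon\to0$, the maps $R$ and $F$ converge in $C^2$ on bounded sets to
$$R_0=X\Big(\sum_ia_iw_i-a_0w_0\Big),\qquad F_0=\frac{\sum_ia_i\Psi(w_i)}{a_0\Psi(w_0)} .$$

Let $Z=\{R_0=0,\ F_0>0\}$. On $Z$ some $a_i$ is nonzero, so $DR_0$ maps onto the column space of $X$. The vector field $S=(-a_i,w_i)_i$ satisfies $DR_0\,S=0$ and $DF_0\,S=2F_0$. Hence $(R_0,F_0)$ is a submersion on $Z$. On a neighborhood of any compact subset of $Z$, for small $\varepsilon>0$, it follows that $Dr$ has rank $d+1$ and
$$c\big(|R|+\delta|F-1|\big)\le|g|\le C\big(|R|+\delta|F-1|\big),\qquad|g|^2\ge c\,\delta\ell. \tag{9}$$

Call a point *symmetric* if all its neurons are equal. The symmetric zeros of $R_0$ have neurons $(a_0/(ms),\,sw_0)$ with $s\ne0$, and there $F_0=s^2$. On the symmetric subspace, $(R_0,F_0)$ is a local diffeomorphism at these points. The target points $s=\pm1$ are exact zeros of $r$ for every $\varepsilon$. We conclude:

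(∗) For small $\varepsilon>0$ the sample is nondegenerate, and the only symmetric zeros of $\ell$ in a given bounded set are the target points.

**Step 2: the fast and slow phases.** Both flows have the form $\dot\theta=-P(t)g$, with $P$ positive and diagonal. Suppose the condition number of $P$ is at most $\Lambda$. On a bounded set where $|\sum a_iw_i|$ is bounded below, $DR$ is uniformly surjective. So there, for small $\varepsilon$,
$$\tfrac d{dt}|R|\le-c\|P\||R|\quad\text{and}\quad|g|\le C|R|\qquad\text{whenever }|R|\ge\delta^{3/4}. \tag{10}$$
Suppose a trajectory is close to a point of $Z$ at time $T_0$. By (10), it travels a distance at most $C|R(T_0)|$ before the first time $T_1\geq T_0$ at which $|R|\le\delta^{3/4}$. We call $[T_0,T_1]$ the *fast phase*. The next lemma controls what follows.

**Lemma 4.** *Fix $M_0$, $\Lambda$, and a compact interval $I\subset(0,\infty)$ containing $1$. There is $M$ such that the following holds for all small $\varepsilon>0$. Suppose that at time $T_1$ we have $|\theta|\le M_0$, $|R|\le\delta^{3/4}$ and $F\in I$. Then, for as long as the condition number of $P$ is at most $\Lambda$,*
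$$|\theta|\le M,\qquad|R|\le\delta^{3/4},\qquad\operatorname{dist}(F,I)\le\delta^{1/4}.$$

*Proof.* We argue up to the first time at which $|\theta|=M$, with $M$ chosen below. The bound on $R$ persists by (10). Since $\ell$ decreases,
$$(F(t')-1)^2\le(F(t)-1)^2+\delta^{1/2}\qquad\text{for }T_1\le t\le t'.$$
Apply this with $t=T_1$, and with $t$ a time at which $F=1$ if there is one. This gives the bound on $F$. Hence (9) holds, with constants depending on $M$.

Now
$$g\cdot S=R\cdot DR\,S+\delta(F-1)\,DF\,S,\qquad |S|=|\theta|.$$
As $\varepsilon\to0$ we have $DR\,S\to0$, while $|R|\le C|g|$ and $DF\,S\ge\min I$. So for small $\varepsilon$,
$$(1+|\theta|)|g|\ge\delta|F-1|\min I,\qquad|g|\ge\sqrt\delta\,|R| .$$
Together these give $(1+|\theta|)|g|\ge c_I\sqrt{\delta\ell}$, with $c_I$ independent of $M$. Since $|\dot\theta||g|\le\Lambda|\dot\ell|$,
$$\log\frac{1+|\theta(t)|}{1+M_0}\le\frac{2\Lambda}{c_I}\sqrt{\frac{\ell(T_1)}\delta}\le C_I\Lambda .$$
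Choosing $M>(1+M_0)e^{C_I\Lambda}$ shows that $|\theta|$ never reaches $M$. ∎

**Step 3: the adaptive flow at $\varepsilon=0$.**

**Lemma 5.** *For $\varepsilon=0$, the loss along $h$ decays faster than every power of $t$, and both $h$ and $V$ converge.*

*Proof.* Write $h=(a,w)$. For $t\ge1$ the loss is uniformly below its value at the origin, so $|a||w|\ge c$. Hence $|g|^2\ge ca^2\ell\ge c\ell/|h|^2$, and (3) gives
$$\dot\ell\le-\frac{c\rho\,\ell}{|h|^2\mathcal N}. \tag{11}$$
For AdaGrad, $\mathcal N$ is bounded and (3) gives $|h|^2=o(t)$. Thus $t\dot\ell/\ell\to-\infty$.

For RMSProp and Adam, (3) and (4) give $|h|\le C\log t$ for $t\ge2$. In this proof put $\tau=\log t$ and $D=\mathcal N/\sqrt t$. By (3) and (11),
$$D'\le C|\ell'|-\tfrac12D,\qquad\ell'\le-\frac{c\,\ell}{\tau^2D}.$$
For small $c_0>0$, the function $W=\ell+c_0D$ therefore satisfies
$$W'\le-c\Big(\frac\ell{\tau^2D}+D\Big)\le-c\min\Big(W,\frac{\sqrt W}\tau\Big).$$
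In the last step we keep only $D$ if $D\ge\ell$, and use the arithmetic–geometric mean inequality otherwise.

If $W>\tau^{-2}$ on a half-line, then $(\sqrt W)'\le-c/\tau$ there, which is impossible. So $W\le\tau^{-2}$ at arbitrarily large times. For large $\tau$ this inequality persists, because it implies $W'\le-cW$. Thus $W$ decays exponentially in $\tau$. Hence $\tau^2D\to0$, and again $t\dot\ell/\ell\to-\infty$.

In every case $|g|\le C|h|\sqrt\ell$ decays faster than every power of $t$, which proves the lemma. ∎

**Step 4: proof of (i).** Let $(\theta^0,V_*)$ be the limit in Lemma 5. Then $\theta^0$ is a symmetric point of $Z$. Choose a compact interval $I\subset(0,\infty)$ whose interior contains $F_0(\theta^0)$ and $[\frac12,\frac32]$. Let $Z_I$ be the compact set of symmetric points of $Z$ with $F_0\in I$. Fix a compact neighborhood of $Z_I$ on which (9) holds.

The unstable manifold of (5) depends continuously on $\varepsilon$. Take $T_0$ large and then $\varepsilon$ small. The state at $T_0$ is then close to $(\theta^0,V_*)$, and $\sqrt{T_0}\,|R(T_0)|^2$ is small.

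During the fast phase, while $V\le2V_*$, inequality (10) gives
$$|R(t)|\le|R(T_0)|e^{-c(\sqrt t-\sqrt{T_0})},\qquad \int_{T_0}|g|^2\le C\sqrt{T_0}\,|R(T_0)|^2 .$$
So $V\le2V_*$ throughout the fast phase, and $\sqrt{T_1}\le\sqrt{T_0}+C\log(1/\delta)$. At its end, $F\in I$ and $\ell\le C\delta$. By (4),
$$\mathcal N(t)\le C(1+\delta\sqrt t)\qquad\text{for all }t\ge T_1.$$

Fix a large constant $U$ and put $T_2=(U/\delta)^2$. On $[T_1,T_2]$ the condition number of $P$ is at most $C(1+U)$. The trajectory is symmetric, so for small $\varepsilon$ Lemma 4 keeps it in the chosen neighborhood of $Z_I$. There (3) and (9) give
$$\dot\ell\le-\frac{c\,\delta\,\ell}{\sqrt t\,(1+\delta\sqrt t)}, \tag{12}$$
with $c$ independent of $U$. Hence $\ell(T_2)\le C\delta(1+U)^{-2c}$, which is less than $\delta/8$ if $U$ was chosen large enough.

After $T_2$ we have $|F-1|<\frac12$ and $|R|<\sqrt\delta$. For small $\varepsilon$, no symmetric point on the boundary of the neighborhood satisfies both inequalities. The trajectory therefore stays inside, (12) holds forever, and $\ell\to0$. By (∗), $h$ converges to $\pm(a_0/m,w_0)$. This proves (i).

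**Step 5: proof of (ii).** We show that the limit is analytic in $\theta$, and then find one $\theta$ that does not recover.

*Analyticity of the trajectory.* Put $\mu=\|\gamma\|_2$. Near the origin, complex solutions of gradient flow satisfy $\frac d{dt}|\theta|\le\mu|\theta|+C|\theta|^3$. For $\theta$ in a small complex ball, it follows that
$$|\phi^{\rm GF}(\alpha\theta,t)|\le2\alpha e^{\mu t}|\theta|\qquad\text{for }0\le t\le\mu^{-1}\log(1/\alpha).$$
By Vitali's theorem and Section 3.2, $h^{\rm GF}(\cdot,0)$ is analytic near zero. By variation of constants, its linear part is the projection onto the unstable eigenspace. The identity
$$h^{\rm GF}(\theta,t)=\phi^{\rm GF}\big(h^{\rm GF}(e^{-\mu T}\theta,0),\,t+T\big)$$
extends analyticity to all $\theta$. For $\mathbf C(\theta)\ne0$, this trajectory is a nonconstant orbit in the unstable manifold of the origin.

*Convergence of all such orbits.* First let $\varepsilon=0$. The quantities $a_ia_{i'}-w_i^\top w_{i'}$ are conserved, so they vanish on these orbits. Thus $w_i=a_iv$ for a common unit vector $v(t)$. It follows that $\sum a_i^2=|\sum a_iw_i|$, which is bounded above and below once the loss has decreased. The loss then decays exponentially, and the orbit converges. At its limit $R_0=0$, and
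$$F_0=a_0^2\sum_i a_i^4\Big/\Big(\sum_i a_i^2\Big)^3>0 .$$

The local unstable manifold depends continuously on $\varepsilon$, and every nonconstant orbit in it crosses a small sphere. By compactness, for small $\varepsilon>0$ every such orbit enters the fast phase near one of finitely many points of $Z$. Lemma 4 with $P$ the identity, together with (9), shows that it converges to a zero of $\ell$ at which $Dr$ has full rank.

By Lemma 3, the map $\Theta(\theta)=\lim_th^{\rm GF}(\theta,t)$ is analytic on $\{\mathbf C\ne0\}$, and it equals $\lim_\alpha\lim_t\phi^{\rm GF}(\alpha\theta,t)$. The set $\{\mathbf C\ne0\}$ is connected because $m\ge2$.

If all nonzero $|C_i|$ are equal, the nonzero neurons of the orbit agree up to sign. Then (∗), applied at the corresponding width, gives recovery.

*A ratio that fails.* Take $\mathbf C=(1,c,0,\dots,0)$. Neurons $3,\dots,m$ vanish identically. The derivative $(a,w)$ of neuron 2 with respect to $c$, at $c=0$, is a nonzero solution of
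$$\dot a=-(X^\top r)^\top w,\qquad\dot w=-a\,X^\top r .$$
It tends to zero as $t\to-\infty$, so the conserved quantity $a^2-|w|^2$ is zero. Since $r$ is integrable at $+\infty$, the limit of $(a,w)$ is nonzero. Both of its components are therefore nonzero.

For small $c\ne0$, the limiting network thus has $a_2\ne0$ and $w_2\notin\{0,\pm w_1,\pm w_0\}$. Here we use that $w_2$ is small, while $w_1\neq0$ at $c=0$. Functions $\tanh(w^\top x)$ with nonzero weights that are distinct up to sign are linearly independent (Sussmann, 1992). So this network is not $f^*$.

For some $x$, the analytic function $\theta\mapsto f_{\Theta(\theta)}(x)-f^*(x)$ is therefore not identically zero. Its zero set has measure zero. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $w_0=\mathbf 1$ and $a_0=m$. Choose $z\in\mathbb R^{d+1}$ of norm $\sqrt d$ that is not parallel to its entrywise cube $z^3$. Choose a unit vector $e_\perp$ orthogonal to $z$ but not to $z^3$. Let $X$ be an isometry from $\mathbb R^d$ onto the orthogonal complement of $e_\perp$, with $X\mathbf 1=z$. Then $X$ is generic and $X^\top X=I$.

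At $\varepsilon=0$ we have $h=a(t)(1,\mathbf 1)$, with $a$ increasing from $0$ to $1$. Perturbations that sum to zero over the neurons do not change $r$ to first order. On them the linearization of $G$ is $(1-a^2)B$. Thus $\xi=e(t)(1,-\mathbf 1)$, and linearizing (1) gives
$$\frac d{dt}(ae)=a\dot a\,\frac{\int_0^t(1-a^2)^2\,ae}{\int_0^t(1-a^2)^2\,a^2}.$$
Since $e>0$ for small $t$, the product $ae$ increases. Hence $\xi_w\ne0$ at $\varepsilon=0$.

We now pass to small $\varepsilon>0$. At any fixed time $T_0$, the curve $\xi$ and the accompanying variation of $V$ depend continuously on $\varepsilon$, because (6) and (8) are uniform in $\varepsilon$. On zero-sum perturbations the Hessian of $\ell$ equals $R\cdot D^2R+\delta(F-1)D^2F$, which is $O(|g|)$ by (9). The coefficients of the variational equation are therefore $O(\rho|g|+|g|^2)$. It suffices to show that their integral over $[T_0,\infty)$ is small when $T_0$ is large and then $\varepsilon$ is small.

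For the fast phase this follows from (10) and Step 4 of Appendix A.4. Here $F_0(\theta^0)=1$, so $\ell(T_1)/\delta$ is also small. After $T_1$, while $V\le3V_*$, we have $\dot\ell\le-c\rho|g|^2\le-c\rho\delta\ell$. Hence
$$\int_{T_1}\rho|g|\le C\sqrt{\ell(T_1)/\delta},\qquad\int_{T_1}|g|^2\le C\int_{T_1}\sqrt t\,|\dot\ell|\le C\ell(T_1)\big(\sqrt{T_1}+\delta^{-1}\big).$$
Both bounds are small, and the second keeps $V$ below $3V_*$ forever. So $\xi_w\ne0$ for small $\varepsilon>0$.

Restrict $\varphi$ to a line through the origin on which neither $w_0^\top x$ nor $\xi_w^\top x$ vanishes identically. Its meromorphic continuation has triple poles, whereas elements of $\mathcal T$ have at most double poles. Thus $\varphi\notin\mathcal T$. ∎

*Proof of Proposition 2.* By symmetry, take $a_0,w_0>0$ and $0<x_1<x_2$, so that $0<y_1<y_2$. Write $h=(a,w)$, $\bar a=ma$ and $v(w)=(\tanh wx_1,\tanh wx_2)$. Then $r=\bar a\,v(w)-y$. Both $\bar a$ and $w$ stay positive, since the loss is below its value at the origin. Moreover,
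$$\frac d{dw}\log\frac{v_1}{v_2}=\frac{2x_1}{\sinh2wx_1}-\frac{2x_2}{\sinh2wx_2}>0 .$$
So $J=Dr$ is invertible on the open quadrant, and the target is the only zero of $r$ there.

For fixed $w$, the loss is minimized at
$$\bar a_*(w)=\frac{y^\top v}{|v|^2}\ge\frac{y^\top v}{v_1+v_2}\ge\frac{y_1+y_2}2 .$$
The minimum value decreases strictly on $(0,w_0]$ and increases strictly on $[w_0,\infty)$. We show that for $t\geq1$ the trajectory stays in a compact subset of the quadrant.

*Case 1: $\bar a=\bar a_*(w)$ at some time, with $w=w_1$.* If $w_1=w_0$, the target has been reached. Otherwise the entries of $r$ have opposite signs. They keep these signs, because $\dot r=-JPJ^\top r$ for a positive diagonal $P$, and $JPJ^\top$ has positive off-diagonal entries. So $w$ never equals $w_0$, where $r$ is parallel to $v$. Since the loss decreases, $w$ stays between $w_1$ and $w_0$. The loss then bounds $\bar a$ above and below.

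*Case 2: $\bar a<\bar a_*(w)$ at all times.* Then $\bar a$ increases, and $w$ increases whenever $w\le w_0$. So $w$ is bounded below and $\bar a$ is bounded above. By (4),
$$\dot{\bar a}\ge c\,(\bar a_*(w)-\bar a)/t,$$
which forces $\lim\bar a\ge(y_1+y_2)/2>y_1$. For large $t$ and large $w$, the term $j=1$ in $\partial_w\ell=\bar a\sum_jr_jx_j\operatorname{sech}^2(wx_j)$ is then positive and dominant. Hence $w$ is bounded above.

In both cases (3) and (4) give $\dot\ell\le-c\ell/t$, so the trajectory converges to the target.

The same argument applies to gradient flow with $\mathbf C=(1,0,\dots,0)$. By Lemma 3, $\Theta$ is analytic near this ratio. The last part of Step 5 in Appendix A.4 gives nearby ratios that fail, and failure is an open condition. ∎
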